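\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{L}}

\begin{document}
\title{A Spectral Threshold for Deception by Denial-of-Service Attacks Against Real-Time Monitoring of Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when an adversary that can only jam packets is able to falsify what a remote monitor learns about a finite irreducible Markov source. The adversary overhears the delivered packets and measures the current state through an arbitrarily noisy full-rank channel. A jammed packet is lost with probability $b<1$. We prove that every change of the transition matrix on its modes with eigenvalue $|\lambda|>b$ is detectable under every jamming policy. Conversely, if no eigenvalue has modulus exactly $b$, every small support-preserving change that leaves these modes intact can be hidden perfectly: the monitor's record has the law of the unchanged source under i.i.d.\ losses. For positive transition matrices and simple eigenvalues $\lambda\ne1$ with $b<|\lambda|\ne\sqrt b$, the optimal error in estimating a mode from $T$ slots has order $T^{-\min\{1/2,\,1-\ln|\lambda|/\ln b\}}$. If all eigenvalues exceed $b$ in modulus, an attack that mimics i.i.d.\ losses multiplies the age of incorrect information by at most five. Without this condition, no universal factor exists. Finally, for several sources with positive transition matrices, we show that the thresholds do not depend on the jamming budget, so that one jammer can hide small changes in all sources at once.
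\end{abstract}

\begin{IEEEkeywords}
age of incorrect information, cyber-physical systems, identifiability, jamming policies, minimax rates, stealthy attacks.
\end{IEEEkeywords}

\section{Introduction}
A cyber-physical system knows its physical process only through status updates. It uses them to track the current state, and to check that the process still follows its nominal dynamics. The security literature distinguishes deception attacks, which alter data, from eavesdropping and denial-of-service attacks, which read or block it~\cite{cardenas}. Under a denial-of-service attack every packet that arrives is correct, so one may expect that a patient monitor eventually learns the truth. We show that this is right for the slow modes of a Markov source and wrong for its fast modes, and we locate the boundary between them.

Our starting point is the model of Kriouile, Assaad, Alloum, and Soleymani~\cite{source}, who sought the damage that a jammer can inflict on a monitoring system. They measure damage by the age of incorrect information (AoII)~\cite{aoii}. For an adversary that overhears the acknowledgments but does not see the source, they obtain an optimal threshold policy for one binary source and a Whittle index policy for several. Their analysis computes the expected AoII from the time since the last delivery, which is valid because the losses are independent of the source. Once the adversary has even a very noisy measurement of the current state, the delivered packets can be a biased sample. The question is then whether this bias can be made invisible.

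Most research on jamming maximizes a loss under a resource constraint. Zhang \emph{et al.}~\cite{zhang} derived optimal signal-independent schedules against remote estimation, also under a stealthiness constraint on the packet-drop ratio. Ren \emph{et al.}~\cite{ren} allocated a jamming budget among several systems. Kriouile \emph{et al.}~\cite{earlier} derived threshold policies for an adversary that knows the AoII of the preceding slot. Stealthiness against all detectors is well understood for adversaries that inject false data into linear systems~\cite{pasqualetti,bai}. Our adversary cannot alter any packet, and cannot even be sure of blocking one.

Several statistical studies concern informative sampling. Duffie and Glynn~\cite{duffie} estimated Markov processes sampled at a parametrized state-dependent intensity. Barsotti \emph{et al.}~\cite{barsotti} estimated a transition matrix from observations separated by unobserved independent gaps. Closest to our setting is the realizable contamination model of Ma \emph{et al.}~\cite{ma}, where the probability of observing a sample is an arbitrary function of its value within given bounds. Their samples are independent. Our threshold comes from a competition between the memory of the source and the length of the gaps. A transition from a parametric to a slower rate under erasures also occurs in population recovery~\cite{psw}, where the erasures are not adversarial.

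\subsection{Overview and Organization}
Let $b$ be the loss probability under jamming, and call a mode slow if its eigenvalue exceeds $b$ in modulus. Theorem~\ref{th:threshold} shows that, near a nominal source with no eigenvalue of modulus $b$, the monitor can verify the support of the transition matrix and its slow modes, and nothing else. Theorem~\ref{th:rate} gives, for positive matrices, the optimal rate of learning a simple slow mode on either side of a second transition at $|\lambda|=\sqrt b$. Theorem~\ref{th:aoii} compares the true AoII with the AoII that the record suggests. Theorem~\ref{th:multi} treats an adversary that jams $M$ of $N$ channels. Throughout, the monitor does see that packets are lost. What is hidden from it is the change of the source and the dependence of the losses on the source.

Sections~\ref{sec:single} and~\ref{sec:multi} treat the single-source and multi-source scenarios. Section~\ref{sec:num} evaluates the results on the parameters of~\cite{source}, and Section~\ref{sec:conc} concludes.

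\section{Single-Source Scenario}\label{sec:single}
In this section, we first describe the model and the constraints that every attack obeys. We then derive the threshold, the estimation rate, and the consequences for the AoII.

We write $\|\cdot\|$ for the maximum absolute row sum of a matrix. This is the maximum norm for column vectors and the $\ell_1$ norm for row vectors. Matrix inequalities are entrywise, and $\one$ is the all-ones column. The constant $C$ may change from line to line.

\subsection{Networked System Model}
The source $X(t)$ is a Markov chain on $\X=\{1,\dots,n\}$ with transition matrix $P$. Its initial state is fixed and counts as delivered. Each slot $t\ge1$ consists of the following steps, each with fresh randomness.
\begin{enumerate}
\item The source moves to $X(t)$.
\item The adversary receives a measurement $Z(t)$ with law $W(X(t),\cdot)$, where $W$ is a finite stochastic matrix.
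\item The adversary jams ($d(t)=1$) or stays idle ($d(t)=0$).
\item A packet containing $X(t)$ is sent. We set $Y(t)=X(t)$ if it is delivered, and $Y(t)=*$ if it is lost.
\end{enumerate}
As in~\cite{source}, the channel succeeds with probability $p\in(0,1]$ and a jamming attempt with probability $q\in(0,1)$. The loss probabilities without and with jamming are therefore
\[
a=1-p,\qquad b=1-p(1-q).
\]
We call $Y$ the \emph{record}. A \emph{policy} chooses $d(t)$ from the measurements up to time $t$, the record before time $t$, and private randomness. It is \emph{blind} if it ignores the measurements. We call $W$ \emph{informative} if it has rank $n$. For a binary source, this only requires that $Z(t)$ is not independent of $X(t)$. The adversary is \emph{omniscient} if $W=I$.

\subsection{Performance Index and Its Dynamics}
The monitor's estimate $\hat X(t)$ is the last delivered state. The AoII is $A(t)=0$ if $X(t)=\hat X(t)$, and $A(t)=A(t-1)+1$ otherwise. Its average is
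\[
\bar s=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E A(t).
\]

A \emph{gap} is the interval from one delivery to the next. Let $\G(P)$ be the set of sequences $D=(D_k)_{k\ge1}$ of real $n\times n$ matrices such that
\begin{equation}\label{eq:gap}
U_0=I,\quad U_k=U_{k-1}P-D_k\qquad\text{satisfy}\qquad 0\le U_k\le b\,U_{k-1}P\quad(k\ge1).
\end{equation}
These constraints are linear and act on each row separately. They imply $\|U_k\|\le b^k$, $D_k\ge0$, and $\|D_k\|\le b^{k-1}$. The set $\G(P)$ is compact under entrywise convergence.

Consider the first $m$ gaps that start with a delivery of $x$. Let $\hat D^m_k(x,y)$ be the fraction of them that have length $k$ and end with a delivery of $y$. Let $\bar D^m_k(x,y)$ be the average, over the same gaps, of the conditional probability of this outcome given the whole history of the system at the start of the gap. A gap that never starts contributes zero to both quantities.

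\begin{lemma}\label{lem:gap}
Under any policy, $\bar D^m\in\G(P)$ whenever every state is delivered at least $m$ times. Moreover, $m(\hat D^m_k-\bar D^m_k)(x,y)$ is a martingale in $m$, with increments bounded by one and of second moment at most $b^{k-1}$.
\end{lemma}
\begin{IEEEproof}
Condition on the history up to a delivery of $x$ at time $t$, and let $\tau$ be the length of the gap that starts there. Put $u_k(y)=\Pr(\tau>k,\,X(t+k)=y)$. The Markov property gives $\Pr(\tau\ge k,\,X(t+k)=y)=(u_{k-1}P)(y)$. At most a fraction $b$ of this mass is lost, and the rest is delivered. This is row $x$ of~\eqref{eq:gap}, which is preserved by averaging. Each martingale increment is an indicator minus its conditional probability, and that probability is at most $b^{k-1}$.
\end{IEEEproof}

\subsection{Problem Statement}
Suppose that the monitor expects the nominal matrix $P$, while a fault has changed the true matrix to $Q$.

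\begin{definition}
The source $Q$ \emph{impersonates} $P$ if, under some policy, its record has the same law as the record of $P$ under some blind policy.
\end{definition}

\begin{definition}
The \emph{slow space} $\V(P)\subseteq\mathbb C^n$ is the sum of the generalized right eigenspaces of $P$ with $|\lambda|>b$. The \emph{fast space} $\F(P)$ consists of the real row vectors $v$ with $vf=0$ for all $f\in\V(P)$. We call $P$ \emph{noncritical} if no eigenvalue has modulus $b$.
\end{definition}

Since $\one\in\V(P)$, vectors in $\F(P)$ sum to zero. The map $v\mapsto vP$ preserves $\F(P)$, and its eigenvalues there are those of $P$ with $|\lambda|\le b$. For noncritical $P$, we can therefore fix $\theta<b$ and a norm $|\cdot|$ on $\F(P)$ such that
\begin{equation}\label{eq:contract}
|vP|\le\theta|v|\qquad\text{for all }v\in\F(P).
\end{equation}
Our objective is to determine which changes can be hidden, how fast the others can be estimated, and how much AoII an impersonation can conceal.

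\subsection{Threshold for Deception}
If $Pf=\lambda f$, then $\lambda^{-t}f(X(t))$ is a martingale, a classical source of estimating equations~\cite{kessler}. When $|\lambda|>b$, it can be stopped at the end of a gap whatever the adversary does. The next lemma expresses this through generating functions, and shows that the resulting equations never degenerate. Its proof is a matrix form of the Enestr\"om--Kakeya argument.

\begin{lemma}\label{lem:transform}
For $D\in\G(P)$ and complex $|z|<1/b$, let $D(z)=\sum_{k\ge1}z^kD_k$ and $U(z)=\sum_{k\ge0}z^kU_k$. Then $U(z)$ is invertible, and
\[
I-D(z)=U(z)(I-zP),\qquad \|U(z)^{-1}\|\le\frac{1+b|z|}{1-b|z|}.
\]
\end{lemma}
\begin{IEEEproof}
The identity follows by multiplying the recursion in~\eqref{eq:gap} by $z^k$ and summing. Let $B_k=bU_{k-1}P-U_k\ge0$. Then
\[
b^{-k}B_k\one=b^{-(k-1)}U_{k-1}\one-b^{-k}U_k\one,
\]
so $\sum_{k\ge1}b^{-k}B_k\one\le\one$. Hence $B(z)=\sum_{k\ge1}z^kB_k$ satisfies $\|B(z)\|\le b|z|<1$. Since $U(z)(I-bzP)=I-B(z)$, we obtain $U(z)^{-1}=(I-bzP)(I-B(z))^{-1}$, and the bound follows.
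\end{IEEEproof}

In the next two lemmas, we construct the attack. For informative $W$, fix a right inverse $W^+$ and put $C_W=\|W^+\|\ge1$.

\begin{lemma}\label{lem:noise}
Let $\omega$ be a distribution on a finite set of actions, and let $(\alpha_j(x))_j$ be such a distribution for every state $x$. If $C_W\|\alpha_j-\omega(j)\one\|\le\omega(j)$ for all $j$, then a rule based on the current measurement takes action $j$ with probability $\alpha_j(x)$ when the state is $x$.
\end{lemma}
\begin{IEEEproof}
The vectors $\psi_j=\omega(j)\one+W^+(\alpha_j-\omega(j)\one)$ are nonnegative, sum to $\one$, and satisfy $W\psi_j=\alpha_j$. Take action $j$ with probability $\psi_j(Z(t))$.
\end{IEEEproof}

Given $\ell_k\in(a,b)$, let $\phi_\ell$ be the blind policy under which the $k$th packet of each gap is lost with probability $\ell_k$. With $\Delta=Q-P$, define
\begin{equation}\label{eq:gamma}
\Gamma_1=\Delta,\qquad\Gamma_{k+1}=P^k\Delta+\frac{\Gamma_kQ}{\ell_k},\qquad R_k=P^k+\Gamma_k.
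\end{equation}
The matrix $\Gamma_k$ is the discrepancy that the adversary has to keep among the lost packets.

\begin{lemma}\label{lem:mimic}
Let $P$ be irreducible and $W$ informative. There is $c_0=c_0(P,W)>0$ with the following property. Suppose that $Q$ has the same support as $P$, that $K\le\infty$, and that
\begin{equation}\label{eq:slack}
\|\Gamma_k\|\le c_0\min\{\ell_k-a,\;b-\ell_k\}\qquad\text{for all }k\le K.
\end{equation}
Then there is a policy $\phi$ such that $(Q,\phi)$ and $(P,\phi_\ell)$ give the same probability to every finite record without $K$ consecutive losses.
\end{lemma}
\begin{IEEEproof}
Each entry of $P^k$ vanishes for $k$ outside one residue class modulo the period, and has a positive limit along that class. Thus all positive entries of all powers of $P$ are at least some $\eta>0$. Put $c_0=\eta/(2C_W)$. By induction, $\Gamma_k$ vanishes wherever $P^k$ does.

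In the $k$th slot of a gap that starts at $x$, where $k\le K$, we let the state $y$ be delivered with probability
\[
h_k(x,y)=(1-\ell_k)\frac{P^k(x,y)}{R_k(x,y)},
\]
with $0/0=1$. By~\eqref{eq:slack},
\[
|h_k(x,y)-(1-\ell_k)|\le 2\|\Gamma_k\|/\eta\le\min\{\ell_k-a,\,b-\ell_k\}/C_W.
\]
The required jamming probability is $(p-h_k(x,y))/(b-a)$. It is realizable by Lemma~\ref{lem:noise} with $\omega(1)=(\ell_k-a)/(b-a)$.

We claim that, given the earlier record, the state in this slot has law $R_k(x,\cdot)$. This holds for $k=1$, as $R_1=Q$. If it holds for $k$, then $y$ is delivered with probability $(1-\ell_k)P^k(x,y)$, exactly as under $(P,\phi_\ell)$. After a loss, the law of the state is row $x$ of
\begin{equation}\label{eq:filter}
\frac{R_k-(1-\ell_k)P^k}{\ell_k}=P^k+\frac{\Gamma_k}{\ell_k}.
\end{equation}
Multiplying by $Q$ gives $R_{k+1}$. This proves the claim and the lemma.
\end{IEEEproof}

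In the next theorem, we combine the two sides.

\begin{theorem}\label{th:threshold}
Let $P$ be irreducible, and consider the following condition on a transition matrix $Q$:
\begin{equation}\label{eq:cond}
Q\text{ has the same support as }P,\quad\text{and}\quad Qf=Pf\text{ for all }f\in\V(P).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If~\eqref{eq:cond} fails, there is an event of the record that has probability one under $P$ and zero under $Q$, for every $W$ and all policies.
\item If $P$ is noncritical and $W$ is informative, there is $c>0$ such that every $Q$ satisfying~\eqref{eq:cond} and $\|Q-P\|\le c$ impersonates $P$. The blind policy can be chosen to produce i.i.d.\ losses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) We first show that a common element $D$ of $\G(P)$ and $\G(Q)$ forces~\eqref{eq:cond}. We have $(1-b)P\le D_1\le P$, and likewise for $Q$, so the supports agree. Let $U^P$ and $U^Q$ be the two generating functions associated with $D$. By Lemma~\ref{lem:transform}, for small $z$,
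\[
U^Q(z)^{-1}U^P(z)=(I-zQ)(I-zP)^{-1}=I-\sum_{k\ge0}z^{k+1}\Delta P^k.
\]
The left side is analytic on $|z|<1/b$. Therefore $\limsup_k\|\Delta P^k\|^{1/k}\le b$. The restriction of $P$ to $\V(P)$ has an inverse with spectral radius below $1/b$. Hence each $f\in\V(P)$ can be written as $P^kf_k$ with $\limsup_k\|f_k\|^{1/k}<1/b$. It follows that $\Delta f=\Delta P^kf_k\to0$, so $\Delta f=0$.

If~\eqref{eq:cond} fails, $\G(P)$ and $\G(Q)$ are thus disjoint. Consider the event that every state is delivered infinitely often and all entrywise limit points of $\hat D^m$ lie in $\G(P)$. Under $P$, every state is visited infinitely often, and each visit is delivered with conditional probability at least $1-b$. Lemma~\ref{lem:gap} and the strong law for bounded martingale increments show that the event has probability one. Under $Q$, if every state is delivered infinitely often, the limit points lie almost surely in $\G(Q)$ for the same reason. Limit points exist by compactness, so the event has probability zero.

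(ii) Fix $\theta<\theta'<\ell<b$ with $\ell>a$, and let $\ell_k=\ell$. By~\eqref{eq:cond}, the rows of $\Delta$ lie in $\F(P)$. Thus $v\Delta\in\F(P)$ and $|v\Delta|\le C\|v\|\|\Delta\|$ for every real row vector $v$. By~\eqref{eq:contract}, $|vQ|\le\theta'|v|$ on $\F(P)$ when $\|\Delta\|$ is small. Now~\eqref{eq:gamma} shows that every row of every $\Gamma_k$ lies in $\F(P)$ and has norm at most $C\|\Delta\|/(1-\theta'/\ell)$. For small $c$, Lemma~\ref{lem:mimic} applies with $K=\infty$.
\end{IEEEproof}

\begin{remark}\label{rem:binary}
The binary source of~\cite{source}, with flip probability $0<r\le1/2$, has eigenvalues $1$ and $1-2r$. If $p(1-q)>2r$, every change of this source is detectable. If $p(1-q)<2r$ and $W$ is informative, every sufficiently small change can be hidden forever.
\end{remark}

\begin{remark}
Measurement noise affects the radius $c$, but not the threshold. The same holds for an average energy constraint. Indeed, changing finitely many $\ell_k$ within $(a,b)$ changes only the constants in the proof of (ii). If $\phi_\ell$ jams with probability $\epsilon$ in the first $k_0$ slots of each gap, its jamming rate is at most $\epsilon+b^{k_0}$. The impersonating policy has the same rate, because $\Pr(Y(t)=*)=a+(b-a)\Pr(d(t)=1)$. In contrast, some information on the current state is essential. If $d(t)$ depends only on the past, as in~\cite{source,earlier}, deliveries in consecutive slots are unbiased samples of the transitions.
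\end{remark}

\subsection{Optimal Estimation Rate}
We next determine how fast a slow mode can be learned. For $b<\rho\le1$, let
\[
\gamma(\rho)=\min\Big\{\frac12,\;1-\frac{\ln\rho}{\ln b}\Big\}.
\]
This exponent equals $1/2$ for $\rho\ge\sqrt b$, and decreases to zero as $\rho$ decreases to $b$.

\begin{theorem}\label{th:rate}
The following bounds hold for estimation from $Y(1),\dots,Y(T)$.
\begin{enumerate}[label=(\roman*)]
\item Given $b$ and $\eta>0$, there is an estimator $\hat P_T$ with the following property. For each compact set $\mathcal I\subset(b,1]\setminus\{\sqrt b\}$, there is $C$ such that
\[
\E\|(\hat P_T-P)f\|\le C\,T^{-\gamma(|\lambda|)}
\]
for every $P$ with entries at least $\eta$, every $W$, every policy, and every eigenpair $Pf=\lambda f$ with $\|f\|=1$ and $|\lambda|\in\mathcal I$.
\item Let $P$ have positive entries and let $W$ be informative. Let $\lambda\ne1$ be a simple eigenvalue with $|\lambda|>b$ and unit eigenvector $f$. There are $c>0$ and transition matrices $Q_T\to P$ such that, for large $T$,
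\[
Q_Tf=\big(1-cT^{-\gamma(|\lambda|)}\big)\lambda f,
\]
and the laws of the length-$T$ records of $P$ and $Q_T$, under suitable policies, are within total variation distance $1/2$. Hence every estimator has expected error at least $c|\lambda|T^{-\gamma(|\lambda|)}/4$ on $f$ under one of these sources.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $\rho=|\lambda|$, $\gamma=\gamma(\rho)$, and $\beta=b/\rho<1$. Note that $\beta^K=(b^K)^{1-\ln\rho/\ln b}$. We may assume that $T$ is large.

(i) Let $m=\lfloor(1-b)\eta T/2\rfloor$. In every slot, each state is delivered with conditional probability at least $(1-b)\eta$. By Azuma's inequality, each state is delivered more than $m$ times by time $T$, except with exponentially small probability. In the exceptional case we output any transition matrix, with error at most two. Otherwise $\hat D^m$ is known at time $T$.

Put $K=\lceil\ln m/\ln(1/b)\rceil$ and $w_k=\min\{k,\,K+1-k\}$, and define
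\[
\operatorname{dist}(D,D')=\max_{k\le K}\frac{\sqrt m\,\|D_k-D'_k\|}{w_k\,b^{k/2}}.
\]
Let $(\hat P_T,D^*)$ minimize $\operatorname{dist}(\hat D^m,D)$ over the compact set of pairs $(Q,D)$ with $Q$ stochastic and $D\in\G(Q)$. By Lemma~\ref{lem:gap}, $\Xi=\operatorname{dist}(\hat D^m,\bar D^m)$ satisfies $\E\,\Xi^2\le(n^3/b)\sum_{k\le K}w_k^{-2}\le C$. The pair $(P,\bar D^m)$ is feasible, so $\operatorname{dist}(D^*,\bar D^m)\le2\Xi$.

Apply Lemma~\ref{lem:transform} to both pairs at $z=1/\lambda$. Since $(I-zP)f=0$, we have $\bar D^m(z)f=f$, and hence
\[
U^*(z)\,z(P-\hat P_T)f=(I-D^*(z))f=(\bar D^m(z)-D^*(z))f.
\]
The bound on $U^*(z)^{-1}$ now gives
\[
\|(\hat P_T-P)f\|\le\frac{\rho+b}{\rho-b}\bigg[\frac{2\Xi}{\sqrt m}\sum_{k\le K}w_k\Big(\frac{\sqrt b}{\rho}\Big)^k+\frac2b\sum_{k>K}\beta^k\bigg].
\]
The last sum is at most $C\beta^K\le Cm^{-\gamma}$. If $\rho>\sqrt b$, the first sum is bounded, since $w_k\le k$. If $\rho<\sqrt b$, it is at most $C(\sqrt b/\rho)^K$, since $w_k\le K+1-k$. As $m^{-1/2}\le b^{(K-1)/2}$, the first term is then at most $C\Xi\beta^K$. All constants are uniform for $\rho\in\mathcal I$, and taking expectations proves (i).

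(ii) Let $g$ be the left eigenvector for $\lambda$ with $gf=1$, and let $\delta=cT^{-\gamma}$. Put $\Delta=-\delta\lambda fg$ if $\lambda$ is real, and $\Delta=-2\delta\operatorname{Re}(\lambda fg)$ otherwise. We have $g\one=0$, and also $g\bar f=0$ in the second case. Thus $Q=Q_T=P+\Delta$ is a positive transition matrix for large $T$, with $Qf=(1-\delta)\lambda f$ and $gQ=(1-\delta)\lambda g$. In particular, $\|\Delta Q^j\|\le C\delta\rho^j$.

\underline{Case I} ($\rho\ge\sqrt b$): The adversary never jams. The Kullback--Leibler divergence between the two source paths is at most $CT\delta^2=Cc^2$. For small $c$, Pinsker's inequality gives the claim.

\underline{Case II} ($b<\rho<\sqrt b$): Let $K=\lceil\ln(2T)/\ln(1/b)\rceil$, so that $Tb^K\le1/2$ and $\delta\le Cc\beta^K$. Set
\[
\ell_k=b\,(1-\epsilon\beta^{K-k})\quad(k\le K),\qquad\epsilon=\tfrac12\min\{1-\beta,\;b-a\},
\]
and choose the later $\ell_k$ arbitrarily. For $k\le K$ we have $\min\{\ell_k-a,\,b-\ell_k\}=b\epsilon\beta^{K-k}$. Since $\sum_{k\le K}\epsilon\beta^{K-k}\le1/2$, any product of $j$ distinct terms among $\ell_1,\dots,\ell_K$ is at least $b^j/2$. Solving~\eqref{eq:gamma}, we obtain
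\[
\|\Gamma_k\|=\bigg\|\sum_{j=0}^{k-1}\frac{P^{k-1-j}\Delta Q^j}{\ell_{k-1}\cdots\ell_{k-j}}\bigg\|\le C\delta\beta^{-k}\le Cc\,\beta^{K-k}.
\]
Thus~\eqref{eq:slack} holds for a small $c$ independent of $T$. By Lemma~\ref{lem:mimic}, the two laws agree on all records without $K$ consecutive losses. The other records have total probability at most $Tb^K\le1/2$.

In both cases, Le Cam's two-point argument applies: the two expected errors sum to at least $\|\Delta f\|/2=\delta\rho/2$.
\end{IEEEproof}

\subsection{Optimal Stealthy Jamming Policy}
We return to the AoII. Fix a nominal system, consisting of an irreducible source $P$ and i.i.d.\ losses of probability $\ell\in(a,b)$, and let $\bar s_0$ be its average AoII. A pair $(Q,\phi)$ is \emph{stealthy} if its record has the nominal law. A monitor that applies the method of~\cite{source} to such a record reports $\bar s_0$. Let $R_k$ be given by~\eqref{eq:gamma} with $\ell_k=\ell$, and put
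\[
\Lambda_k=\frac{pR_k-(1-\ell)P^k}{pq}.
\]
The \emph{pending AoII} in a slot is the value that $A(t)$ takes if the packet is lost.

\begin{proposition}\label{prop:optimal}
For every stealthy pair, in the $k$th slot of a gap that starts at $x$ and given the earlier record,
\begin{equation}\label{eq:forced}
\Pr(X(t)=y)=R_k(x,y),\qquad\Pr(X(t)=y,\,d(t)=1)=\Lambda_k(x,y).
\end{equation}
An omniscient adversary has a stealthy policy for $Q$ if and only if $0\le\Lambda_k\le R_k$ for all $k$. In that case, $\bar s$ is maximized among stealthy policies by jamming when the pending AoII exceeds a threshold that depends on $(k,x,y)$. The threshold and the randomization at equality are chosen to satisfy~\eqref{eq:forced}.
\end{proposition}
\begin{IEEEproof}
Stealthiness means that $y$ is delivered with conditional probability $(1-\ell)P^k(x,y)$. The induction in~\eqref{eq:filter} uses only this fact, so it gives the first identity. The same delivery probability equals $pR_k(x,y)-pq\Pr(X(t)=y,\,d(t)=1)$, which gives the second. Conversely, when $0\le\Lambda_k\le R_k$, an omniscient adversary can jam these masses, and the same induction shows that any way of doing so is stealthy.

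Fix a stealthy policy and a record up to a delivery of $x$. Given $k-1$ subsequent losses, let $G_k(y,j)$ be the probability that the next state is $y$ and the pending AoII is at least $j$. The probability $G'_k(y,j)$ of this event together with a loss satisfies
\[
G'_k(y,j)\le aG_k(y,j)+(b-a)\min\{G_k(y,j),\,\Lambda_k(x,y)\}.
\]
The threshold policy attains equality for all $y$ and $j$. For $y\ne x$ and $j\ge1$, we have $G_{k+1}(y,j)=\ell^{-1}\sum_{y'}G'_k(y',j-1)Q(y',y)$. The other entries of $G_{k+1}$, and all of $G_1$, do not depend on the policy. Both relations are monotone, so by induction the threshold policy maximizes every $G'_k(y,j)$. Since the law of the record is fixed, it maximizes $\Pr(A(t)\ge j)$ for all $t$ and $j$.
\end{IEEEproof}

The next theorem shows that the spectral condition also bounds the damage that can be concealed.

\begin{theorem}\label{th:aoii}
The true and nominal average AoII compare as follows.
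\begin{enumerate}[label=(\roman*)]
\item If all eigenvalues of $P$ exceed $b$ in modulus, then every stealthy pair has $Q=P$, has the nominal error probability $\Pr(X(t)\ne\hat X(t))$ at every time, and satisfies $\bar s\le5\bar s_0$.
\item Let $P$ be binary symmetric with flip probability $\frac{1-q}{2-q}\le r<\frac12$, and let $\ell=1-\frac{p}{2(1-r)}$. An omniscient adversary has a stealthy pair with $\bar s\ge\frac{p^2}{8r}\,\bar s_0$. Hence the ratio $\bar s/\bar s_0$ is unbounded as $q\to1$ with $p$ fixed and $r=\frac{1-q}{2-q}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Theorem~\ref{th:threshold}(i) gives $Q=P$, so all $\Gamma_k$ vanish. By~\eqref{eq:forced} and~\eqref{eq:filter}, the law of $X(t)$ given the record up to time $t$ is nominal. This proves the claim on the error probability.

The AoII depends on the path of the source and needs a further argument. Condition on the record up to a delivery of $x$, and count time from that delivery. The gap length $\tau$ satisfies
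\begin{equation}\label{eq:occ}
\Pr(\tau>k,\,X(k)=y)=\ell^kP^k(x,y).
\end{equation}
Let $A_k$ be the time since the last visit to $x$, which is the AoII when $\tau>k$. Let $u_j=P^j(x,x)$, and let $F_i$ be the probability that the chain started at $x$ avoids $x$ at times $1,\dots,i$. Write $u(z)$ and $F(z)$ for their generating functions over indices $\ge0$. Since $\Pr(A_k=i)=u_{k-i}F_i$, the nominal expected total AoII in the gap is
\[
H_x=\sum_k\ell^k\,\E A_k=u(\ell)\sum_i i\ell^iF_i.
\]
Also $u(z)F(z)=1/(1-z)$. Put $t_0=1/\ln(1/\ell)$ and $i_0=\lfloor t_0/2\rfloor$. Taking logarithmic derivatives and using $F'(\ell)\ge0$, we get
\begin{equation}\label{eq:renewal}
\sum_j j\ell^ju_j\le\frac{\ell}{1-\ell}\,u(\ell)\le t_0\,u(\ell).
\end{equation}

For $i\le\min\{i_0,k\}$, the Markov property and~\eqref{eq:occ} give $\Pr(\tau>k,\,A_k=i)\le\ell^{k-i}u_{k-i}F_i$. For $k>i_0$, the event $\{A_k>i_0\}$ depends only on $X(k-i_0),\dots,X(k)$. Hence
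\[
\Pr(\tau>k,\,A_k>i_0)\le\Pr(\tau>k-i_0,\,A_k>i_0)=\ell^{k-i_0}\Pr(A_k>i_0).
\]
Using $A_k\le k$ on this event and writing $k=i+j$, we obtain
\[
\sum_k\E[A_k;\,\tau>k]\le\ell^{-i_0}\bigg[u(\ell)\sum_{i\le i_0}i\ell^iF_i+\sum_{i>i_0}\ell^iF_i\sum_j(i+j)\ell^ju_j\bigg].
\]
For $i>i_0$ we have $t_0\le2i$, so the inner sum is at most $3i\,u(\ell)$ by~\eqref{eq:renewal}. As $\ell^{-i_0}\le\sqrt e$, the right side is at most $3\sqrt e\,H_x\le5H_x$. Summing over the gaps that start before $T$ gives
\[
\frac1T\sum_{t<T}\E A(t)\le\frac5T\sum_{t<T}\sum_x\Pr(Y(t)=x)H_x\;\longrightarrow\;5(1-\ell)\sum_x\pi(x)H_x=5\bar s_0,
\]
where $\pi$ is the stationary law of $P$.

(ii) Put $\sigma=1-2r$, so that $1-\ell=p/(1+\sigma)$. Let the true source be a sequence of fair coin flips. In the $k$th slot of a gap, deliver the state with probability $(1-\ell)(1+\sigma^k)$ if it equals the last delivered state, and $(1-\ell)(1-\sigma^k)$ otherwise. These probabilities lie in $[p(1-q),p]$, because the assumption on $r$ gives $(1-\sigma)/(1+\sigma)\ge1-q$. As the entries of $P^k$ are $(1\pm\sigma^k)/2$, the pair is stealthy.

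After a loss the estimate is wrong with probability at least $1/2$, so $\bar s\ge\ell/2$. The nominal expected AoII at $k$ slots after the last delivery is $s_k=[1+\sigma^{k+1}-2(1-r)^{k+1}]/(2r)$~\cite{source}. Therefore
\begin{equation}\label{eq:nominal}
\bar s_0=(1-\ell)\sum_k\ell^ks_k=\frac{r\ell}{(1-\sigma\ell)(1-(1-r)\ell)}\le\frac{r\ell}{(1-\ell)^2}\le\frac{4r\ell}{p^2}.
\end{equation}
Dividing the two bounds proves (ii).
\end{IEEEproof}

\section{Multi-Source Scenario}\label{sec:multi}
The threshold $b$ reflects the ability to jam throughout a long gap. With fewer jammers than sources, several gaps can be long at once, and one might expect lower thresholds. In this section, we show that the thresholds are unchanged.

\subsection{Problem Statement}
There are $N$ independent subsystems of the kind described above, and the adversary may jam at most $M\ge1$ channels in every slot. It may use the measurements and records of all subsystems. Impersonation now refers to the joint record. The nominal parameters $(P_i,p_i,q_i)$ belong to a fixed finite list of classes. Each $P_i$ has entries at least $\eta>0$ and is noncritical with respect to $b_i=1-p_i(1-q_i)$. Let $\V_i$ and $\F_i$ be its slow and fast spaces. For true matrices $Q_i$, put $\Delta_i=Q_i-P_i$ and $\delta_i=\|\Delta_i\|$.

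By~\eqref{eq:contract}, we can choose $\epsilon\in(0,1)$, a constant $C_1$, and norms $|\cdot|_i$ on $\F_i$, all depending only on the classes, such that
\begin{equation}\label{eq:norms}
|vP_i|_i\le(1-\epsilon)b_i|v|_i,\qquad\max_y|v(y)|\le\eta|v|_i,\qquad|v|_i\le C_1\|v\|.
\end{equation}
The second inequality is obtained by rescaling the norm.

\subsection{Hopping Jamming Policy}
Let $\kappa$ be a positive distribution on $\{0,1,\dots,N\}$. The \emph{hopping policy} for one jammer attacks channel $J(t)$, where $0$ means idle and $J(0)$ has law $\kappa$. In each slot, $J(t)$ keeps its value with probability $1-\epsilon$ and is otherwise redrawn from $\kappa$. This policy is blind. Whatever the record, the monitor assigns probability at least $\epsilon\kappa_i$ to channel $i$ being attacked next. This is the mechanism of the fixed-share rule of Herbster and Warmuth~\cite{fixedshare}. We use it to keep the discrepancy of every source below a fixed multiple of that probability.

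\begin{theorem}\label{th:multi}
Under the assumptions above, there are $c,C>0$, depending only on the classes, such that the following hold for all $N$ and $M$.
\begin{enumerate}[label=(\roman*)]
\item If $(Q_i)$ and $(P_i)$ have the same joint record law under some pair of policies, then $Q_i=P_i$ on $\V_i$ for every $i$, and $\sum_i\delta_i\le CM$.
\item Suppose that $Q_i=P_i$ on $\V_i$ and $\delta_i\le c$ for every $i$, and that $\sum_i\delta_i\le cM$. If the adversary is omniscient, then $(Q_i)$ impersonates $(P_i)$.
\end{enumerate}
Statement (ii) also holds for informative measurement matrices $W_i$, with $c$ then depending on $N$ and the $W_i$ as well.
\end{theorem}
\begin{IEEEproof}
(i) Lemma~\ref{lem:gap} holds for each subsystem with respect to the history of the whole system. The proof of Theorem~\ref{th:threshold}(i) thus gives the first claim. For the second, observe that
\[
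\Pr(Y_i(1)=x,Y_i(2)=y)=p_i\Pr(Y_i(1)=x)P_i(x,y)-p_iq_i\Pr(Y_i(1)=x,X_i(2)=y,d_i(2)=1).
\]
The same identity holds with $Q_i$ under the law $\Pr'$ of the other system. Subtract the two, sum the absolute values over $y$, and use $\Pr(Y_i(1)=x)\ge(1-b_i)\eta$. This gives
\[
(1-b_i)\eta\,\delta_i\le\Pr(d_i(2)=1)+{\Pr}'(d_i(2)=1).
\]
The right sides sum to at most $2M$.

(ii) Sources with $\delta_i=0$ are never jammed. Divide the others into $M$ groups by adding each source to a group whose current total of the $\delta_i$ is smallest. Each total is then at most $2c$. We give each group its own independent jammer. It therefore suffices to treat $M=1$, with all $\delta_i>0$ and $\delta=\sum_i\delta_i\le2c$.

The nominal system uses the hopping policy with $\kappa_0=1/2$ and $\kappa_i=\delta_i/(2\delta)$. Given the record before time $t$, let $\omega$ be the nominal law of $J(t)$, and $\nu=\bigotimes_i\nu_i$ the nominal law of the vector of states at time $t$. These two variables are conditionally independent. Also $\omega\ge\epsilon\kappa$, and $\nu_i\ge\eta$ because $\nu_i$ is a row of a positive power of $P_i$.

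We say that a real function $\Gamma$ on $\X^N$ is \emph{$(i,s)$-bounded} relative to a product law $\nu$ if, for every value $x_{-i}$ of the other coordinates,
\[
\Gamma(\cdot,x_{-i})\in\F_i\qquad\text{and}\qquad|\Gamma(\cdot,x_{-i})|_i\le s\prod_{j\ne i}\nu_j(x_j).
\]
Such a function sums to zero over coordinate $i$. If $\nu_i\ge\eta$, it satisfies $|\Gamma|\le s\nu$ pointwise by~\eqref{eq:norms}. Fix $0<\xi\le\epsilon q_{\min}/2$, where $q_{\min}$ is the smallest $q_i$ among the classes. We maintain the following invariant for the true law $\mu$ of the states, given the same record:
\begin{equation}\label{eq:inv}
\mu=\nu+\sum_i\Gamma^i,\qquad\Gamma^i\text{ is }(i,\xi\omega(i))\text{-bounded relative to }\nu.
\end{equation}

\underline{Step I} (action): Define
\[
\mu_i=\omega(i)\nu+\frac{\Gamma^i}{q_i}\quad(i\ge1),\qquad\mu_0=\omega(0)\nu-\sum_i\frac{1-q_i}{q_i}\Gamma^i.
\]
These functions sum to $\mu$. They are nonnegative, since $|\Gamma^i|\le\xi\omega(i)\nu$ and $\omega(0)\ge\epsilon/2$. In state $x$, the adversary takes action $j$ with probability $\mu_j(x)/\mu(x)$.

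\underline{Step II} (observation): Let $w_j(S)$ be the probability that $S$ is the set of channels whose packets are lost under action $j$. Since $1-b_i=(1-q_i)p_i$ and $b_i-(1-q_i)(1-p_i)=q_i$,
\[
w_i(S)-(1-q_i)w_0(S)=\begin{cases}q_i\,w_i(S)/b_i,&i\in S,\\0,&i\notin S.\end{cases}
\]
With $w(S)=\sum_j\omega(j)w_j(S)$, the true joint law of $S$ and the states is therefore
\[
\sum_jw_j(S)\mu_j=w(S)\nu+\sum_{i\in S}\frac{w_i(S)}{b_i}\,\Gamma^i.
\]
Summing over the coordinates in $S$ removes every correction term. Hence the next entry of the joint record has its nominal conditional law.

Condition on an entry of positive probability. The nominal posterior of $J(t)$ is $\omega^+(j)=\omega(j)w_j(S)/w(S)$. The nominal posterior $\nu^+$ of the states is obtained from $\nu$ by fixing the delivered coordinates. The true posterior is obtained by multiplying the last display by the indicator of the delivered values, and dividing by $w(S)$ and by their probability under $\nu$. It thus has the form
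\[
\mu^+=\nu^++\sum_i\Gamma^{i,+},
\]
where $\Gamma^{i,+}=0$ for $i\notin S$, and each $\Gamma^{i,+}$ is $(i,\xi\omega^+(i)/b_i)$-bounded relative to $\nu^+$. For $i\in S$ we have $\nu_i^+=\nu_i\ge\eta$. As $\xi\le q_i\le b_i$, it follows that $\mu^+\le2\nu^+$.

\underline{Step III} (transition): Let $\mathbf P=\bigotimes_iP_i$ and $\mathbf Q=\bigotimes_iQ_i$. Then $\mathbf Q-\mathbf P=\sum_i\boldsymbol\Delta_i$, where
\[
\boldsymbol\Delta_i=P_1\otimes\dots\otimes P_{i-1}\otimes\Delta_i\otimes Q_{i+1}\otimes\dots\otimes Q_N.
\]
The next nominal law is $\nu^+\mathbf P$, and the next true law is
\[
\mu^+\mathbf Q=\nu^+\mathbf P+\sum_i\big(\Gamma^{i,+}\mathbf P+\mu^+\boldsymbol\Delta_i\big).
\]
By~\eqref{eq:norms} and the triangle inequality, $\Gamma^{i,+}\mathbf P$ is $(i,(1-\epsilon)\xi\omega^+(i))$-bounded relative to $\nu^+\mathbf P$. The rows of $\Delta_i$ lie in $\F_i$ and have norm at most $C_1\delta_i$. Moreover, $Q_j\le(1+\delta_j/\eta)P_j$ and $0\le\mu^+\le2\nu^+$. Hence $\mu^+\boldsymbol\Delta_i$ is $(i,2C_1e^{\delta/\eta}\delta_i)$-bounded relative to the same law. Choose $c$ so that $8cC_1e^{2c/\eta}\le\epsilon\xi$. Since $\delta_i=2\delta\kappa_i\le4c\kappa_i$, the two bounds add up to at most
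\[
\xi\big[(1-\epsilon)\omega^+(i)+\epsilon\kappa_i\big].
\]
The bracket is the nominal conditional probability that $J(t+1)=i$. So~\eqref{eq:inv} holds at time $t+1$.

The induction starts with Step III at time zero, where $\mu^+=\nu^+$ is a point mass and $\omega^+=\kappa$. By Step II, the two joint records have the same law.

Finally, suppose that the $W_i$ are only informative. Then $\bigotimes_iW_i$ has full row rank. The probabilities in Step I satisfy $|\mu_j/\mu-\omega(j)|\le C\xi\omega(j)$ for every $j$, where we use $\omega(0)\ge\epsilon/2$ for $j=0$. For small enough $\xi$, Lemma~\ref{lem:noise} realizes them from the measurements.
\end{IEEEproof}

\begin{remark}
The channels decide which modes can be falsified, and the budget limits only the total size of the falsification. For instance, one omniscient jammer can hide changes of size $c/N$ in the fast modes of all $N$ sources simultaneously. By (i), the order $1/N$ cannot be improved.
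\end{remark}

\section{Numerical Results}\label{sec:num}
In this section, we evaluate our formulas at the parameters used in~\cite{source}. No simulation is involved.

\subsection{Single-Source Scenario}
Let $p=0.9$ and $r=0.1$, so that $\lambda=0.8$ and $b=0.1+0.9q$. For $q<0.6$, the source can be estimated at rate $T^{-1/2}$. The optimal exponent drops to about $0.29$ at $q=0.7$ and $0.12$ at $q=0.75$. For $q>7/9$, small changes can be hidden forever.

The value in~\cite{source} is $q=0.9$. Here the construction in Theorem~\ref{th:aoii}(ii) applies with $\ell=1/2$. A source that has degenerated into fair coin flips then produces exactly the record of the healthy source. The nominal and true long-run error probabilities are, respectively,
\[
\sum_{k\ge0}2^{-k-2}(1-0.8^k)=\frac1{12}\qquad\text{and}\qquad\sum_{k\ge1}2^{-k-2}(1+0.8^k)=\frac5{12}.
\]
By~\eqref{eq:nominal}, the monitor reports an average AoII of $5/33$, while the true value is at least $5/12$.

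\subsection{Multi-Source Scenario}
The two classes in~\cite{source} have $(p,q,r)=(0.2,0.2,0.4)$ and $(0.8,0.8,0.2)$. Both have $b=0.84$, and their second eigenvalues are $0.2$ and $0.6$. Neither has a nonconstant slow mode. With the budget $M=N/2$ used there, Theorem~\ref{th:multi} lets an omniscient adversary hide arbitrary changes in all sources, up to a size that does not depend on $N$.

\section{Conclusion}\label{sec:conc}
In this paper, we showed that a jammer with a measurement of the current state can act as a deception attacker, within limits set by the spectrum of the source. Modes whose eigenvalues exceed the jammed loss probability in modulus are protected. For noncritical sources and informative measurements, small support-preserving changes of the remaining modes can be hidden perfectly. For positive matrices, this remains true when one jammer serves many channels. For the binary symmetric source, the resulting design rule is $p(1-q)>2r$. We have not settled identifiability at $|\lambda|=b$ or the exact rate at $|\lambda|=\sqrt b$. It also remains to describe the large changes that a noisy adversary can hide, and to find the best constant in Theorem~\ref{th:aoii}(i).

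\end{document}
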